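# The Quadratic Cost of Invalid Instrument Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrument that passes every test of validity can still be invalid. We determine how much this matters when treatment effects are heterogeneous, the outcome is bounded, and an unknown share $\epsilon$ of the $K$ instrument values violates the local average treatment effect assumptions in arbitrary ways. Suppose the propensity scores fill an interval of length $\ell$. The usual instrumental variable estimand has worst-case bias of order $\epsilon/\ell$. Methods that screen pairs of values and average over the survivors have worst-case bias of order $\epsilon$. We show that the smallest attainable bias is of order $\epsilon^2$, whatever $\ell$ is. With $m\ge \ell^{-2}\log K$ observations per value and $n=Km$, the minimax rate is

$$\frac{1}{\ell\sqrt n}+\frac{\epsilon\log(e/\epsilon)}{\ell\sqrt{m\log K}}+\epsilon^2 .$$

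A simple estimator, which deletes both values of a failed pair, gives uniformly valid normal inference whenever the first term dominates. It does not need to select the valid values consistently.

## 1 Introduction

The local average treatment effect (LATE) interpretation of instrumental variable (IV) estimates requires exclusion, random assignment, and monotonicity (Imbens and Angrist, 1994). These assumptions have testable implications (e.g., Balke and Pearl, 1997; Kitagawa, 2015; Frandsen et al., 2023; Kaido and Ponomarev, 2025). Sun and Wüthrich (2022) use the implications to repair an instrument. Their validity set IV (VSIV) estimator checks each pair of instrument values, discards the pairs that fail, and aggregates the Wald ratios of the rest. Validity cannot be confirmed, however, so invalid pairs may survive. In that case they show that screening weakly reduces a measure of bias, but do not bound what remains. This paper determines how much bias the testable implications can remove, and how to remove it.

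We consider an instrument with $K$ values, of which at most $s=\epsilon K$ are invalid. A leading example is a judge design in which some judges affect outcomes directly, receive nonrandom cases, or rank defendants differently from their colleagues. We do not know which values are invalid, which assumptions they violate, or by how much. The target is the average of treatment effects that IV would estimate if every value were valid. We obtain three sets of results.

First, we find the exact minimax bias. It is of order $\epsilon^2$ when the propensity scores leave no large gaps, and about $12\epsilon^2$ for two-stage least squares (2SLS) weights with equally spaced propensities. The reason is that valid values with similar propensities have similar mean outcomes. An invalid value can hide only a violation proportional to its distance from the nearest valid value, so $\epsilon$ limits both the number of hidden violations and their size. We also show that this gain cannot be obtained by averaging over screened pairs, triples, or tuples of any fixed size.

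Second, we propose an estimator that does obtain it. We give a finite sample bound on its distance from the infeasible estimator based on a fully valid instrument. The bound covers local and undetectable violations, and it yields confidence sets.

Third, our main theorem gives the minimax rate, including logarithmic factors, for every $s$. It implies that invalid values leave the rate of estimation unchanged if and only if $s=O(\sqrt{K/\log K})$ and $\epsilon^2=O(1/(\ell\sqrt n))$.

Under constant effects, a majority or plurality of valid instruments identifies the effect (Han, 2008; Kang et al., 2016; Guo et al., 2018). Two papers on heterogeneous effects are closest to ours. Apfel et al. (2022) assume that the values form groups with equal propensities and that the valid values are a plurality in each group. We need no such groups, and the invalid values may occupy a whole range of propensities. Deaner (2026) shows that the median IV coefficient is some positively weighted average of effects when a majority of instruments is valid. The invalid instruments can influence which average it is. We fix the target and find the optimal error. To our knowledge, neither the quadratic bias nor a minimax rate was known for this problem. Section 4.2 credits the statistical ideas that we use.

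**Notation.** For vectors, $|\cdot|$ is the maximum norm. A function $f$ is *Lipschitz* if $|f(u)-f(v)|\le|u-v|$. A signed measure $\nu$ has positive and negative parts $\nu^\pm$ and total mass $\|\nu\|=\nu^+(\mathbb R)+\nu^-(\mathbb R)$, and $\delta_x$ is a point mass. Unless stated otherwise, the positive constants $c,C,K_0$ depend only on the design constant $A$ and the level $\alpha$ introduced below.

## 2 Identification with Partially Valid Instruments

### 2.1 Weakening Instrument Validity to Validity up to $s$ Values

Let $Y\in[0,1]$ be the outcome, $D\in\{0,1\}$ the treatment, and $Z\in\{1,\dots,K\}$ the instrument. The potential outcomes and treatments are $Y_{dz}$ and $D_z$. Let $P_z$ be the law of $(D,Y)$ given $Z=z$, let $P=(P_z)_z$, and write $p_z=E[D\mid Z=z]$ and $y_z=E[Y\mid Z=z]$.

**Definition 2.1.** The instrument is **valid up to $s$ values** if there are random variables $Y_0,Y_1\in[0,1]$ and $U\sim\mathrm{Unif}(0,1)$ such that the following hold for at least $K-s$ values $z$, called **valid values**:

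(i) Exclusion: $Y_{dz}=Y_d$ almost surely for $d\in\{0,1\}$.

(ii) Random assignment: the law of $(Y_0,Y_1,U)$ given $Z=z$ is its unconditional law.

(iii) Monotonicity: $D_z=1\{U\le p_z\}$ almost surely.

A *model* is a joint law of all these variables. Let $\mathcal F(s)$ be the set of models satisfying Definition 2.1, and put $\epsilon=s/K$. Nothing is assumed about the invalid values.

Definition 2.1 is the latent index form (Vytlacil, 2002) of partial validity in Sun and Wüthrich (2022, Section 3.4). A pairwise valid instrument in their sense satisfies it if some $s\le K-2$ values meet every pair that is invalid in both directions. The remaining $D_z$ are then nested, and $U$ can be obtained by randomizing within compliance types.

Fix known scores $g_z$ with $\sum_zg_z=0$ and $|g_z|\le1$; Remark 4.1 covers estimated scores. For a vector $v=(v_z)$, write $\langle v\rangle=K^{-1}\sum_zg_zv_z$. Assume that the first stage $\gamma=\langle p\rangle$ is positive. Define

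$$\mu(u)=E[Y_0+(Y_1-Y_0)1\{U\le u\}].$$

Our target is

$$\theta=\frac{\langle\mu(p)\rangle}{\gamma}=\int_0^1\frac{\langle 1\{p\ge u\}\rangle}{\gamma}\,E[Y_1-Y_0\mid U=u]\,du. \tag{2.1}$$

This is the estimand of IV with instrument $g_Z$ when all values are valid and equally likely. It is the usual average of marginal treatment effects (Heckman and Vytlacil, 2005). Its weights are nonnegative if $g_z$ increases with $p_z$.

The function $\mu$ is Lipschitz, and $y_z=\mu(p_z)$ at valid values. Any two valid values therefore satisfy

$$|y_z-y_{z'}|\le|p_z-p_{z'}|, \tag{2.2}$$

the restriction tested by Frandsen et al. (2023). Our upper bounds use only (2.2). Our lower bounds apply to procedures that use the whole distribution of the data. They hold even if $Y$ is binary and only exclusion can fail.

To state rates, we use the following condition, in which $A\ge1$ is a constant.

**Assumption 2.1.** There is a closed interval $I$ of length $\ell\le1/3$ such that:

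(i) every $p_z$ lies in $I$;

(ii) for each integer $j\ge1$, every closed subinterval of $I$ of length $A\ell j/K$ contains $p_z$ for at least $j$ values $z$;

(iii) $\gamma\ge\ell/A$.

The length $\ell$ measures the strength of the instrument. Assumption 2.1 forces $K^{-1}\sum_z|g_z|\ge2/A$. For lower bounds we require slightly more:

$$K^{-1}\textstyle\sum_z|g_z|\ge\eta,\qquad \eta=8/A. \tag{2.3}$$

In the *benchmark design*, the values are labeled so that $g_z$ is nondecreasing, $\ell\le 1/3$, and the propensities are $p_z^0=\frac12+\frac{\ell}{K}\big(z-\frac{K+1}{2}\big)$.

### 2.2 The Smallest Attainable Bias

An *estimand* is any function $T(P)$. For $2s<K$, define

$$\omega(2s)=\gamma^{-1}\max\{\langle f(p)\rangle:\ f\text{ Lipschitz},\ f(p_z)\neq0\text{ for at most }2s\text{ values }z\}.$$

**Theorem 2.1.** Fix the propensities, let $2s<K$, and take suprema over the models in $\mathcal F(s)$ with these propensities.

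(i) The identified set for $\theta$ has diameter at most $2\omega(2s)$.

(ii) If every $p_z$ lies in $[1/3,2/3]$, then $\inf_T\sup|T(P)-\theta|=\omega(2s)$.

(iii) Under Assumption 2.1, $\omega(2s)\le6A^2\epsilon^2$. In the benchmark design with the 2SLS scores $g_z=(2z-K-1)/K$,

$$(1-4\epsilon)\frac{6s(2s+1)}{K^2-1}\le\omega(2s)\le\frac{6s(2s+1)}{K^2-1}.$$

The bounds in (iii) do not involve $\ell$. A weak first stage amplifies the bias of IV, but not the bias that is unavoidable.

Parts (i) and (ii) do not require Assumption 2.1. If each propensity is shared by more than $2s$ values, then $\omega(2s)=0$ and $\theta$ is point identified. If the propensities thin out in the tails, the extreme values have no close neighbors, and $\omega(2s)$ measures the resulting loss.

### 2.3 Asymptotic Bias under Pairwise Screening

**Definition 2.2.** An estimand $T=N/W$ is a **screened average** of order $k$ with bound $B$ if

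$$N(P)=K^{-k}\sum_{z_1,\dots,z_k}N_{z_1\dots z_k}(P_{z_1},\dots,P_{z_k}),$$

$W$ has the same form, all summands are at most $B$ in absolute value, and $W\ge1/B$ and $T=\theta$ whenever all values are valid. The summands may depend on the scores and propensities in any way. The bias counts as infinite if $W=0$.

VSIV with the usual IV weights is an example of order two. Take

$$N_{zz'}=(g_z-g_{z'})(y_z-y_{z'})/\ell,\qquad W_{zz'}=(g_z-g_{z'})(p_z-p_{z'})/\ell$$

if the pair satisfies the inequalities of Kitagawa (2015), and zero otherwise. Those inequalities imply (2.2), so $B=2A$ works under Assumption 2.1.

**Theorem 2.2.** Consider the benchmark design under (2.3). There are $c,C>0$, depending only on $(A,k,B)$, such that for $1\le s\le cK$ every screened average satisfies

$$c\epsilon\le\sup|T(P)-\theta|\le C\epsilon,$$

where the supremum is over the models in $\mathcal F(s)$ with these propensities.

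Screening thus removes the factor $1/\ell$, but no choice of test makes its bias quadratic. A value refuted by its neighbors can still pass against distant values, and those pairs stay in the average.

**Example 2.1.** Take the benchmark design with 2SLS scores, large $s$, and small $\epsilon$. In the models of Lemma A.1, let every marginal treatment effect be zero, and let the top $s$ values have a direct effect. If the direct effect is $1/3$, the bias of IV is about $2\epsilon/\ell$. If it is $\ell/2$, these values pass against all values at distance at least $\ell/2$, and the bias of VSIV is about $9\epsilon/4$. For $\ell=0.2$ and $\epsilon=0.05$, these leading terms are $0.50$ and $0.11$. The leading term of the minimax bias is $12\epsilon^2=0.03$.

## 3 Value Deletion IV Estimation

### 3.1 Overview

**Assumption 3.1.** We observe independent draws $X_{zi}=(D_{zi},Y_{zi})\sim P_z$ for $z\le K$ and $i\le m$. The sample size is $n=Km$.

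Let $\bar X_z=(\bar D_z,\bar Y_z)$ be the sample mean at $z$. Given $\tau>0$, say that a pair *fails* if

$$|\bar Y_z-\bar Y_{z'}|>|\bar D_z-\bar D_{z'}|+4\tau.$$

The *value deletion estimator* is computed in three steps.

1. While two of the remaining values form a failed pair, delete both. The order is arbitrary.
2. For a retained value, put $\tilde Y_z=\bar Y_z$. For a deleted value, put $\tilde Y_z=\bar Y_j$, where $j$ is a retained value with $\bar D_j$ closest to $\bar D_z$. If nothing is retained, put $\tilde Y=0$.
3. Report $\hat\theta=\langle\tilde Y\rangle/\langle\bar D\rangle$.

Given the sample means, this takes $O(K^2)$ operations. It does not use $s$, $\ell$, or $A$.

### 3.2 Estimation and Inference without Consistent Selection

We compare the data with an *oracle sample* $(D_{zi},Y^\circ_{zi})$. For valid $z$, let $Y^\circ_{zi}=Y_{zi}$. For invalid $z$, draw $Y^\circ_{zi}$ from the law of $Y_{1\{U\le p_z\}}$ given $1\{U\le p_z\}=D_{zi}$. The oracle sample is distributed as it would be under a fully valid instrument.

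Let $\hat d_z$ be the distance from $\bar D_z$ to its $2s$-th nearest neighbor among the other $\bar D_{z'}$. Put $\hat B_0=0$ and

$$\hat B_s=\frac1K\max_{|S|\le2s}\sum_{z\in S}|g_z|(3\hat d_z+8\tau).$$

**Theorem 3.1.** Let $2s<K$ and let Assumption 3.1 hold. In every model in $\mathcal F(s)$, with probability at least $1-4Ke^{-2m\tau^2}$,

$$|\langle\tilde Y\rangle-\langle\bar Y^\circ\rangle|\le\hat B_s .$$

Under Assumption 2.1, $\hat B_s\le18A\ell\epsilon^2+28\epsilon\tau$ on the same event. With or without Assumption 2.1, the set

$$\Big\{t:\ |\langle\tilde Y-t\bar D\rangle|\le\hat B_s+(1+|t|)\sqrt{\log(2/\alpha)/(2n)}\Big\}$$

contains $\theta$ with probability at least $1-\alpha-4Ke^{-2m\tau^2}$.

From now on, we set $\tau=\sqrt{\log K/m}$. The condition $\tau\le\ell$ used below says that sampling error does not swamp the range of the propensities.

**Corollary 3.1.** Consider any sequence of models satisfying Assumptions 2.1 and 3.1, with $K\to\infty$, $2s<K$, and $\tau\le\ell$. Then

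$$\hat\theta-\theta=O_p\Big(\frac1{\ell\sqrt n}+\frac{\epsilon}{\ell}\sqrt{\frac{\log K}{m}}+\epsilon^2\Big).$$

Suppose also that $v=K^{-1}\sum_zg_z^2\operatorname{Var}(Y^\circ_{z1}-\theta D_{z1})$ is bounded away from zero and that

$$s\sqrt{\log K/K}\to0,\qquad\epsilon^2\ell\sqrt n\to0. \tag{3.1}$$

Let $\hat v$ replace each variance in $v$ by the sample variance of $Y_{zi}-\hat\theta D_{zi}$ at $z$. Then

$$\sqrt n\,\langle\bar D\rangle(\hat\theta-\theta)/\sqrt{\hat v}\ \overset d\to\ N(0,1).$$

The sequence is arbitrary, so the inference is uniform. The estimator may delete valid values and retain invalid ones. For a comparison with screening, let $K=m$ and fix $\ell$. By Theorem 2.2, a single invalid value can give a screened average a bias of order $n^{-1/2}$. Value deletion tolerates $o(\sqrt{K/\log K})$ invalid values.

**Remark 3.1 (Approximate Monotonicity).** The proof of the first bound in Theorem 3.1 uses only that no pair fails in the oracle sample. Suppose that monotonicity fails for the oracle too, with a share of defiers of at most $\pi_0$ in every pair. Then (2.2) holds with slack $2\pi_0$. Adding $2\pi_0$ to the threshold gives the same bound with an extra term $8\epsilon\pi_0$, which is again a product of two small shares.

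## 4 The Minimax Rate

### 4.1 Main Result

Let $\mathcal F(s,\ell)$ be the set of models in $\mathcal F(s)$ that satisfy Assumption 2.1. Define

$$\rho=\frac{1}{\ell\sqrt n}+\frac{\epsilon\log(e/\epsilon)}{\ell\sqrt{m\log K}}+\epsilon^2,$$

where the middle term is zero if $\epsilon=0$.

**Theorem 4.1.** Let Assumption 3.1 hold and fix $\alpha\in(0,1)$. Suppose that $K\ge K_0$, $\sqrt{\log K/m}\le\ell\le1/3$, and $0\le s\le K$.

(i) There is an estimator $\hat\theta^*$, not depending on $s$, $\ell$, or $A$, such that

$$\sup_{\mathcal F(s,\ell)}\mathbb P(|\hat\theta^*-\theta|>C\rho)\le\alpha.$$

(ii) Under (2.3), every estimator $\check\theta$, possibly randomized, satisfies

$$\sup_{\mathcal F(s,\ell)}\mathbb P(|\check\theta-\theta|\ge c\rho)\ge1/3.$$

(iii) If the propensities are known to be those of the benchmark design, (ii) remains true after the factor $\log(e/\epsilon)$ is removed from $\rho$.

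The first term of $\rho$ is the sampling error under full validity. The last is the error that remains with unlimited data. The middle term is the cost of violations that sampling noise conceals.

By Corollary 3.1, value deletion attains $\rho$ if $\epsilon\le K^{-a}$ for a fixed $a>0$, or if $\tau/\ell\le\epsilon<1/2$. For other $\epsilon<1/2$ it loses at most a factor $\log K$. The estimator $\hat\theta^*$ removes this factor by pooling information across values. We do not claim that $\hat\theta^*$ is fast to compute.

**Corollary 4.1.** Consider sequences satisfying the conditions of Theorem 4.1 and (2.3). Some estimator has error $O_p(1/(\ell\sqrt n))$ uniformly over $\mathcal F(s,\ell)$ if and only if $s\sqrt{\log K/K}$ and $\epsilon^2\ell\sqrt n$ are both bounded.

The orders of magnitude in (3.1) therefore cannot be improved by any procedure.

### 4.2 Connection to Existing Results

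Deleting both ends of violated constraints is the classical approximation algorithm for vertex cover. It is familiar in property testing (e.g., Fischer et al., 2002). Zhao and Wan (2023) study Lipschitz regression with corrupted responses at observed design points, and note that corruption is most harmful when it clusters. Terms of order $\epsilon/\sqrt m$ arise in learning one distribution from untrusted batches (Qiao and Valiant, 2018). In our problem the valid batches have different distributions, and the design points are themselves estimated.

Kotekal and Gao (2024) use Fourier methods to estimate a common Gaussian mean when some observations are shifted, which is the natural analog of a constant effect. Our estimator $\hat\theta^*$ borrows the idea of fitting a characteristic function. In their problem, the parametric rate survives up to $s\asymp\sqrt K$. Our threshold is smaller because an invalid value may lie on either side of a jump in the marginal treatment effect. The lower bound that shows this uses moment matching, as in the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Collier et al., 2020).

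## 5 Conclusion

Testable implications cannot confirm that an instrument is valid, but they sharply limit the damage that a few invalid values can do. When the propensities leave no large gaps, the unavoidable bias is quadratic in the invalid share. Reaching it requires treating a failed pair as evidence about its two values.

Our results require a bounded outcome, and they are informative when a small set of values accounts for the invalid pairs. The optimal error when only the share of invalid pairs is bounded remains open. So does the practical calibration of $\tau$, since our threshold is conservative.

## Appendix A: Proofs for Sections 2 and 3

For $p\in[1/3,2/3]$ and $|t|\le1/3$, let $Q(p,t)$ be the law on $(d,y)\in\{0,1\}^2$ with probabilities

$$\tfrac14\{1+(2p-1)(2d-1)+2t(2y-1)\}.$$

**Lemma A.1.** Let $f:[1/3,2/3]\to[-1/3,1/3]$ be Lipschitz, let $p_z\in[1/3,2/3]$, and let $|t_z|\le1/3$. There is a model with $P_z=Q(p_z,t_z)$ and $\theta=\langle f(p)\rangle/\gamma$ in which every $z$ with $t_z=f(p_z)$ is valid. Random assignment and monotonicity hold at all values.

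**Proof.** Extend $f$ linearly to $[0,1]$ so that $f(0)=f(1)=0$. It remains Lipschitz. Given $U=u$, let $Y_1$ be Bernoulli with mean $(1+f'(u))/2$, and let $Y_0=1-Y_1$. Put $D_z=1\{U\le p_z\}$ for all $z$. Integration gives

$$\mathbb P(U\le p,Y_1=1)=\frac{p+f(p)}2,\qquad\mathbb P(U>p,Y_0=1)=\frac{1-p+f(p)}2.$$

Thus $\mu=1/2+f$, and a valid value has law $Q(p_z,f(p_z))$. If $t_z=f(p_z)$, set $Y_{dz}=Y_d$. Otherwise draw $Y_{dz}$ independently from the law of $Y$ given $D=d$ under $Q(p_z,t_z)$. Draw $Z$ independently of everything else. ∎

**Lemma A.2.** (i) Under Assumption 2.1, $|\theta|\le A$. If $1\le s<K/2$, each $p_z$ has $2s$ other propensities within distance $3A\ell\epsilon$.

(ii) Under (2.3), at least $\eta K/4$ values have $g_z\ge\eta/4$. The benchmark design satisfies Assumption 2.1, with $\eta\ell/4\le\gamma\le\ell/2$. For an integer $q\le\eta K/4$, the function $f_q(u)=\max\{u-p^0_{K-q},0\}$ satisfies

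$$\theta_q:=\langle f_q(p^0)\rangle/\gamma\ge(\eta/4)(q/K)^2.$$

**Proof.** (i) Subtracting from $\mu$ its value at the center of $I$ shows that $|\langle\mu(p)\rangle|\le\ell/2$. For the second claim, apply Assumption 2.1(ii) with $j=2s+1$ to a subinterval containing $p_z$. If $A\ell j/K>\ell$, the claim is immediate.

(ii) The positive scores sum to at least $\eta K/2$, and those below $\eta/4$ contribute at most $\eta K/4$. This gives the count. The sequence $\Sigma_j=\sum_{z>j}g_z$ is concave, vanishes at $0$ and $K$, and has maximum at least $\eta K/2$. Hence $\gamma=\ell K^{-2}\sum_j\Sigma_j\ge\eta\ell/4$. The upper bound follows from $|p_z^0-1/2|\le\ell/2$. Equal spacing gives Assumption 2.1(ii) with $I$ centered at $1/2$. Finally, $\langle f_q(p^0)\rangle\ge(\eta/4)\ell q^2/(2K^2)$. ∎

**Proof of Theorem 2.1.** (i) Suppose that two models generate the same $P$, with curves $\mu_1$ and $\mu_2$. Then $f=(\mu_1-\mu_2)/2$ is Lipschitz and vanishes at $p_z$ whenever $z$ is valid in both. The two targets differ by $2\langle f(p)\rangle/\gamma\le2\omega(2s)$.

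(ii) The midpoint between the infimum and supremum of the identified set has bias at most $\omega(2s)$. For the converse, let $f$ attain $\omega(2s)$. It vanishes at some $p_z$, so $|f|\le1/3$ on $[1/3,2/3]$. Split $\{z:f(p_z)\ne0\}$ into two sets of size at most $s$. Put $t_z=f(p_z)$ on the first, $t_z=-f(p_z)$ on the second, and $t_z=0$ elsewhere. Lemma A.1, applied to $f$ and to $-f$, gives two models in $\mathcal F(s)$ with the same $P$ and targets $\pm\omega(2s)$.

(iii) If $f$ is feasible, $|f(p_z)|$ is at most the distance from $p_z$ to a zero of $f$. Lemma A.2(i) gives $\langle f(p)\rangle\le2\epsilon\cdot3A\ell\epsilon$, and the first claim follows.

For the 2SLS scores, $\gamma=\ell(K^2-1)/(6K^2)$. On a maximal run of $j$ consecutive values with $f(p_z)\neq0$, the distances to a zero sum to at most $(\ell/K)j(j+1)/2$. Hence $\langle f(p)\rangle\le\ell s(2s+1)/K^2$. For the lower bound, take $f(u)=\max\{u-p^0_{K-2s},0\}$ and note that $g_z\ge1-4\epsilon$ for the top $2s$ values. ∎

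**Proof of Theorem 2.2.** Note that $B\ge1$. Put $\kappa_0=\eta/(64k^3B^2)$ and suppose that $1\le s\le\kappa_0K/2$.

Replacing the invalid $P_z$ by their valid counterparts changes $N$ and $W$ by at most $2kB\epsilon$. Thus $W\ge1/(2B)$ and $|N-\theta W|\le2kB\epsilon(1+A)$. This proves the upper bound.

For the lower bound, let $\bar b$ be the worst-case bias. Put $q=\lfloor\kappa_0K\rfloor\ge s$ and $\kappa=q/K\in[\kappa_0/2,\kappa_0]$. For a subset $J$ of the top $q$ values, let $P^J_z=Q(p_z^0,f_q(p_z^0))$ if $z\in J$ and $P_z^J=Q(p_z^0,0)$ otherwise. By Lemma A.1, $P^J$ is generated by a model with target $0$ and at most $|J|$ invalid values. It is also generated by a model with target $\theta_q$ and at most $q-|J|$ invalid values.

Let $\bar N(j)$ and $\bar W(j)$ be the averages of $N(P^J)$ and $W(P^J)$ over sets of size $j$. Let $\nabla$ denote the forward difference. We have

$$\nabla^i\bar N(j)=E\sum_{J''\subseteq J'}(-1)^{i-|J''|}N(P^{J\cup J''}),$$

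where $J$ and $J'$ are uniformly random disjoint sets of sizes $j$ and $i$. A tuple cancels from this sum unless it contains all of $J'$, and at most $k^iK^{k-i}$ tuples do. The same holds for $W$, so

$$|\nabla^3\bar N|\le B(2k/K)^3,\qquad|\nabla\bar W|\le2kB/K.$$

Full validity gives $\bar N(0)=0$ and $\bar N(q)=\theta_q\bar W(q)\ge\theta_q/B$. The definition of $\bar b$ gives $|\bar N(s)|\le B\bar b$ and $|\bar N(q-s)-\theta_q\bar W(q-s)|\le B\bar b$. Therefore

$$\bar N(s)+\bar N(q)-\bar N(q-s)\le2B\bar b+2kB\epsilon\theta_q. \tag{A.1}$$

For $0\le j<q$, put $e_j=\nabla\bar N(j)+\nabla\bar N(q-1-j)$. The left side of (A.1) equals $\sum_{j<s}e_j$, and the mean of all the $e_j$ is $2\bar N(q)/q$. Since $e_{j+1}-e_j=\nabla^2\bar N(j)-\nabla^2\bar N(q-2-j)$, each $e_j$ is within $q^2B(2k/K)^3$ of this mean. Hence

$$2B\bar b\ge\epsilon\Big(\frac{2\theta_q}{B\kappa}-2kB\theta_q-8k^3B\kappa^2\Big)\ge\epsilon\Big(\frac{\eta\kappa}{4B}-8k^3B\kappa^2\Big)\ge\frac{\eta\kappa\epsilon}{8B}.$$

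Here we used $2kB\le1/(B\kappa)$, Lemma A.2(ii), and $\kappa\le\kappa_0$. ∎

**Proof of Theorem 3.1.** By Hoeffding's inequality, with the stated probability, $|\bar D_z-p_z|\le\tau$ and $|\bar Y_z^\circ-\mu(p_z)|\le\tau$ for all $z$. On this event no pair fails in the oracle sample. Each deleted pair therefore contains an invalid value, so at most $s$ valid values are deleted. The set $S$ of values that are invalid or deleted has at most $2s$ elements. Outside $S$, we have $\tilde Y_z=\bar Y^\circ_z$.

Fix $z\in S$. One of its $2s$ nearest neighbors, say $u$, lies outside $S$. Write $\tilde Y_z=\bar Y_j$, with $j=z$ if $z$ is retained. Since $u$ is retained, $|\bar D_j-\bar D_z|\le|\bar D_u-\bar D_z|\le\hat d_z$. The pair $(j,u)$ passes in the observed sample, and $(u,z)$ passes in the oracle sample. As $\bar Y_u=\bar Y_u^\circ$,

$$|\tilde Y_z-\bar Y_z^\circ|\le|\bar Y_j-\bar Y_u|+|\bar Y^\circ_u-\bar Y_z^\circ|\le(2\hat d_z+4\tau)+(\hat d_z+4\tau).$$

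Summing over $S$ gives the first claim. Lemma A.2(i) gives $\hat d_z\le3A\ell\epsilon+2\tau$ and hence the second.

Finally, $\langle\bar Y^\circ-\theta\bar D\rangle$ has mean zero and is an average of $n$ independent terms, each with range at most $1+|\theta|$. Hoeffding's inequality gives the coverage. ∎

**Proof of Corollary 3.1.** Write

$$\langle\bar D\rangle(\hat\theta-\theta)=\langle\tilde Y-\bar Y^\circ\rangle+\langle\bar Y^\circ-\theta\bar D\rangle.$$

Since $\ell\sqrt n\ge\sqrt{K\log K}$, we have $\langle\bar D\rangle/\gamma\to1$ in probability. The last term is $O_p(n^{-1/2})$, so Theorem 3.1 gives the rate.

Under (3.1), the first term on the right is $o_p(n^{-1/2})$. The last term has bounded independent summands and variance $v/n$, so the Lyapunov central limit theorem applies. Replacing $(Y,\hat\theta)$ by $(Y^\circ,\theta)$ changes $\hat v$ by $O_p(\epsilon+|\hat\theta-\theta|)$. The result is an average of $K$ bounded independent terms with mean $v+O(1/m)$. Since $m\ge9\log K$, we get $\hat v-v\to0$ in probability. ∎

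## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 4.1(i)

**Construction.** A *configuration* consists of points $x'_z=(p'_z,y'_z)\in[0,1]^2$ for $z\le K$ and a Lipschitz function $\mu':[0,1]\to[0,1]$, extended by constants to $\mathbb R$. In this proof, primes label configurations. The *defect* is the number of $z$ with $y'_z\ne\mu'(p_z')$. The true configuration, given by $x_z=(p_z,y_z)$ and $\mu$, has defect at most $s$.

Put $\Lambda=\sqrt{m\log K}/8$ and $b=16/\alpha$. Draw independent Poisson variables $m_z$ with mean $m/8$. For $\xi\in\mathbb R^2$, and for weights $w_z\equiv1$ or $w_z=g_z$, define

$$\varphi_w^{x'}(\xi)=\frac1K\sum_zw_ze^{\mathrm i\xi\cdot x'_z},\qquad\hat\varphi_w(\xi)=\frac1K\sum_zw_z\prod_{i\le\min(m_z,m)}\Big(1+\frac{8\mathrm i\,\xi\cdot X_{zi}}{m}\Big).$$

Let $\|\varphi\|_\Lambda$ be the average of $|\varphi|$ over $[-\Lambda,\Lambda]^2$ plus its average over $[-\Lambda,\Lambda]\times\{0\}$. Call a configuration *admissible* if

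$$\max_z|x_z'-\bar X_z|\le\tau,\qquad|\langle x'-\bar X\rangle|\le\frac b{\sqrt n},\qquad\|\varphi_w^{x'}-\hat\varphi_w\|_\Lambda\le bK^{-1/4}\ \text{ for both }w.$$

Choose an admissible configuration with the smallest defect, and set

$$\hat\theta^*=\langle\mu'(p')\rangle/\langle\bar D\rangle.$$

Set $\hat\theta^*=0$ if this is undefined. A measurable choice exists because the configurations form a compact metric space, the constraints are continuous, and the defect is lower semicontinuous.

**The truth is admissible.** By Hoeffding's inequality, the first two conditions fail with probability at most $4/K+4e^{-2b^2}$. Since $m\ge9\log K$, we also have $\mathbb P(\max_zm_z>m)\le K(e/8)^m\le K^{-8}$.

Now extend each sample to an infinite sequence and drop the truncation at $m$. By the Poisson generating function, the product for $z$ has mean $e^{\mathrm i\xi\cdot x_z}$. For $|\xi|\le\Lambda$, its second absolute moment is

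$$\exp\{8E(\xi\cdot X_{z1})^2/m\}\le\exp(32\Lambda^2/m)=K^{1/2}.$$

Thus $E\|\varphi^x_w-\hat\varphi_w\|_\Lambda\le2K^{-1/4}$ without truncation. By Markov's inequality, the third condition fails with probability at most $4/b+K^{-8}$.

For $K\ge K_0$, the truth is therefore admissible with probability at least $1-\alpha$, and we work on this event. The chosen configuration then has defect at most $s$, and $|x_z-x_z'|\le2\tau$. Moreover, $\langle\bar D\rangle\ge\ell/(2A)$ and $|\theta\langle\bar D-p\rangle|\le Ab/\sqrt n$. It remains to show that

$$\Gamma:=|\langle\mu'(p')\rangle-\langle\mu(p)\rangle|\le C\ell\rho.$$

Let $p_*$ be the center of $I$. All $p_z$ and $p_z'$ are within $3\ell$ of $p_*$, so $\Gamma\le6\ell$. This settles the case $\epsilon>1/(4A)$. Assume from now on that $\epsilon\le1/(4A)$.

**Case 1: $\epsilon\le K^{-1/20}$ or $\epsilon\ell\ge\tau$.** Let $S$ contain the values that are off the curve in either configuration, so that $|S|\le2s$. For $u\notin S$, we have $|\mu'(p_u)-\mu(p_u)|\le4\tau$. For $z\in S$, Lemma A.2(i) gives such a $u$ with $|p_u-p_z|\le3A\ell\epsilon$. Hence $|\mu'(p'_z)-\mu(p_z)|\le6\tau+6A\ell\epsilon$.

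Outside $S$, the difference $\mu'(p'_z)-\mu(p_z)$ equals $y_z'-y_z$. Therefore

$$\Gamma\le|\langle y'-y\rangle|+2\epsilon(8\tau+6A\ell\epsilon)\le2b/\sqrt n+16\epsilon\tau+12A\ell\epsilon^2.$$

In either subcase, $\epsilon\tau\le20\ell\rho$.

**Case 2: $\epsilon>K^{-1/20}$ and $\epsilon\ell<\tau$.** We proceed in three steps.

*Step (i): Smoothing.* Let $r$ be the smallest integer with $4^{-r}\le\epsilon^2/8$, and put $h=(4r+4)/\Lambda$. Let $\zeta=(\zeta_1,\zeta_2)$ have independent coordinates, where $2\zeta_j/h$ has density proportional to $(\sin u/u)^{2r+2}$. The characteristic function of $\zeta$ vanishes outside $[-\Lambda,\Lambda]^2$.

Since $\sin u/u\ge1-u^2/6$, the normalizing integral is at least $(2r+2)^{-1/2}$. Hence

$$E[|\zeta_j|1\{|\zeta_j|>h\}]\le h\sqrt{2r+2}\int_2^\infty u^{-2r-1}du\le h4^{-r}.$$

It follows that

$$E[|\zeta|1\{|\zeta|>h\}]\le h\epsilon^2/4,\qquad\mathbb P(|\zeta|>h)\le\epsilon^2/4. \tag{B.1}$$

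For a function $\Psi$, write $\bar\Psi(u)=E\Psi(u+\zeta)$. Fourier inversion and admissibility give

$$\Big|\frac1K\sum_zw_z\{\bar\Psi(x_z)-\bar\Psi(x'_z)\}\Big|\le2bK^{-1/4}\Lambda^j\|\Psi\|_{L^1(\mathbb R^j)}. \tag{B.2}$$

Here $j=2$ if $\Psi$ is integrable on the plane, and $j=1$ if it is an integrable function of the first coordinate alone.

Define

$$\ell_0=4A\ell\epsilon\le\ell,\qquad\Delta=2\ell_0+4h,\qquad H=\Delta+2h,\qquad L=3\ell+H.$$

Then $L\le H/\epsilon$. In the present case, $1\le\Lambda H\le\Lambda L\le C\log K/\epsilon$. Since $\epsilon^4>K^{-1/5}$,

$$K^{-1/4}(\Lambda L)^3\le C\epsilon K^{-1/20}\log^3K=o(\epsilon). \tag{B.3}$$

*Step (ii): The curves are within $\Delta$ of each other on $I$.* Fix $u\in I$. Let $\Psi$ be the indicator of the square with center $(u,\mu(u))$ and half-side $\ell_0+h$. By Assumption 2.1(ii) with $j=4s$, at least $3s$ valid values have $x_z$ within $\ell_0$ of the center. By (B.1), the average of $\bar\Psi(x_z)$ is at least $11\epsilon/4$.

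Suppose that the graph of $\mu'$ stays farther than $\ell_0+2h$ from the center. Then the average of $\bar\Psi(x_z')$ is at most $\epsilon+\epsilon^2/4$. For $K\ge K_0$, this contradicts (B.2) with $w\equiv1$ and (B.3). The graph thus comes within $\ell_0+2h$ of the center, and the Lipschitz property gives $|\mu'(u)-\mu(u)|\le\Delta$.

*Step (iii): One test function represents both targets.* Let $\psi(t)=t$ for $|t|\le H$, and let $\psi(t)=\operatorname{sign}(t)\max\{2H-|t|,0\}$ otherwise. Define

$$\Psi_0(p,y)=\mu'(p)-\mu'(p_*)+\psi(y-\mu'(p)),\qquad\Psi=\Psi_0\cdot1\{|p-p_*|\le L\}.$$

Then $\Psi$ is the sum of a function of $p$ with $L^1(\mathbb R)$ norm at most $L^2$ and a function with $L^1(\mathbb R^2)$ norm at most $4L^3$. By (B.2) with $w=g$ and (B.3),

$$|\langle\bar\Psi(x)-\bar\Psi(x')\rangle|\le\epsilon/\Lambda\le\epsilon H. \tag{B.4}$$

Take a point $(p,y)$ of either configuration. Let $y^*$ be the value at $p$ of that configuration's curve, so that $|y^*-\mu'(p)|\le\Delta$ by Step (ii). The cutoff in $\Psi$ matters only if $|\zeta|>h$. Hence (B.1) gives

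$$|\bar\Psi(p,y)-\bar\Psi_0(p,y)|\le(L+h)\epsilon^2/4\le\epsilon H/2.$$

If $y=y^*$, put $t=y+\zeta_2-\mu'(p+\zeta_1)$. Then $|t|\le\Delta+2|\zeta|$ and

$$\Psi_0((p,y)+\zeta)=y^*-\mu'(p_*)+\zeta_2+\psi(t)-t.$$

Now $E\zeta_2=0$, and $E|\psi(t)-t|\le E[(\Delta+2|\zeta|)1\{|\zeta|>h\}]\le H\epsilon^2/4$. So $\bar\Psi(p,y)$ is within $\epsilon H$ of $y^*-\mu'(p_*)$.

If $y\neq y^*$, the same difference is at most $E|\zeta|+\Delta+H+\epsilon H/2\le3H$. Each configuration has at most $s$ such points. Since the scores sum to zero,

$$|\langle\bar\Psi(x)-\mu(p)\rangle|\le4\epsilon H,\qquad|\langle\bar\Psi(x')-\mu'(p')\rangle|\le4\epsilon H.$$

Together with (B.4), this gives $\Gamma\le9\epsilon H\le C\{\ell\epsilon^2+\epsilon\log(e/\epsilon)/\Lambda\}\le C\ell\rho$. ∎

### B.2 Proof of Theorem 4.1(ii) and (iii)

Put $R=\lceil2\log K\rceil$ and $M=\sqrt{R/(8e^3m)}$. For $K\ge K_0$, we have $M\le\tau/2\le\ell/2$.

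**Lemma B.1.** (i) If $q(x)=\sum_{j\le R}c_jx^j$ satisfies $|q|\le1$ on $[-M,M]$, then $|c_j|\le(eR/(jM))^j$ for $j\ge1$.

(ii) Let $Q_x$ be either $Q(1/2+x,0)$, or $Q(p,x)$ for a fixed $p\in[1/3,2/3]$. Suppose that two probability measures $\Pi_\pm$ on $[-M,M]$ have the same first $R$ moments. Then the mixtures $\int Q_x^{\otimes m}d\Pi_\pm(x)$ are within $K^{-2}$ in total variation.

**Proof.** (i) We use Bernstein's growth inequality (DeVore and Lorentz, 1993, Chapter 4). A polynomial of degree at most $R$ that is bounded by one on $[-1,1]$ has modulus at most $\max_\pm|u\pm\sqrt{u^2-1}|^R$ at $u\in\mathbb C$. This is at most $(|u|+\sqrt{|u|^2+1})^R\le e^{R|u|}$. Apply Cauchy's estimate to $u\mapsto q(Mu)$ on the circle of radius $j/R$.

(ii) In both cases, $dQ_x/dQ_0=1+x\chi$ for a function $\chi$ with mean zero and variance $\sigma^2\le9/2$ under $Q_0$. Put $\Pi=\Pi_+-\Pi_-$. The squared $L^2(Q_0^{\otimes m})$ distance between the mixture densities is

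$$\iint(1+\sigma^2xx')^m\,d\Pi(x)\,d\Pi(x')\le4\sum_{j>R}\Big(\frac{8emM^2}{j}\Big)^j\le4\sum_{j>R}e^{-2j}\le4e^{-2R},$$

because the terms of degree at most $R$ vanish. The total variation distance is therefore at most $e^{-R}\le K^{-2}$. ∎

It suffices to prove the lower bound separately for each term of $\rho$. All models below come from Lemma A.1.

**First term.** In the benchmark design, compare the fully valid models with $f=0$ and $f(u)=\beta(u-1/2)$, where $\beta=1/(4\ell\sqrt n)$. Their targets are $0$ and $\beta$. The $\chi^2$ divergence of $Q(p,t)$ from $Q(p,0)$ is at most $9t^2/2$. The Kullback–Leibler divergence between the samples is thus at most $9n\beta^2\ell^2/8=9/128$. By Pinsker's inequality, their total variation distance is at most $3/16$. In one of the two models, the error is at least $\beta/2$ with probability at least $1/3$.

**Third term.** Let $q=\min\{s,\lfloor\eta K/4\rfloor\}$. The laws $P_z=Q(p_z^0,0)$ are generated both with $f=0$ and with $f=f_q$. The second model has at most $q\le s$ invalid values. The targets differ by $\theta_q\ge c\epsilon^2$.

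**Middle term.** If $\epsilon<K^{-3/5}$, the middle term is at most a constant times the first. If $\epsilon>e^{-6}$, it is at most a constant times the third. So assume that $K^{-3/5}\le\epsilon\le e^{-6}$, and put

$$r=\lfloor\tfrac16\log(1/\epsilon)\rfloor\in[1,R],\qquad a=\frac{e^{-6}rM}{R}\ge\frac{c\log(e/\epsilon)}{\sqrt{m\log K}}.$$

We use the curve $f(1/2+x)=\min\{\max(x,0),a\}$.

*Step (i): A signed measure.* Extrapolate to the point $a$ from the nodes $-ja/r$, for $j=0,\dots,r-1$. The Lagrange weights $l_j$ satisfy

$$\sum_j|l_j|\le\sum_j\frac{(2r)^{r-1}}{j!\,(r-1-j)!}=\frac{4^{r-1}r^r}{r!}\le\frac{e^{3r}}4.$$

The measure $\lambda_0=\delta_a-\sum_jl_j\delta_{-ja/r}$ is supported on $[-a,a]$ and has $\|\lambda_0\|\le e^{3r}/2$. It annihilates polynomials of degree less than $r$. For a polynomial $q$ as in Lemma B.1(i),

$$\Big|\int q\,d\lambda_0\Big|\le\|\lambda_0\|\sum_{j\ge r}\Big(\frac{eRa}{jM}\Big)^j\le\frac{e^{3r}}2\sum_{j\ge r}e^{-5j}\le\frac14.$$

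By the Hahn–Banach and Riesz representation theorems, some signed measure $\nu$ on $[-M,M]$ with $\|\nu\|\le1/4$ agrees with $\lambda_0$ on all polynomials of degree at most $R$. The measure $\lambda=\lambda_0-\nu$ annihilates these polynomials and satisfies

$$\|\lambda\|\le\epsilon^{-1/2},\qquad\lambda^\pm((0,M])\le5/4,\qquad\int f(1/2+x)\,d\lambda(x)\ge3a/4.$$

Define the probability measures $\Pi_\pm=(1-\epsilon\|\lambda\|/2)\delta_0+\epsilon\lambda^\pm$. They have the same first $R$ moments, and each puts mass at most $\sqrt\epsilon$ away from zero.

*Step (ii): Two priors.* Start from the benchmark design. By Lemma A.2(ii), we can choose a set $Z_*$ of $\lfloor\eta K/16\rfloor$ even values with $g_z\ge\eta/4$. For $z\in Z_*$, draw $V_z$ independently from $\Pi_\pm$ and set $P_z=Q(1/2+V_z,0)$. For the other values, set $P_z=Q(p_z^0,f(p_z^0))$.

Every realization satisfies Assumption 2.1. The propensities stay in $I$, the odd values alone give condition (ii), and $\gamma\ge\eta\ell/4-\eta\ell/16\ge\ell/A$. A value can be invalid only if $V_z>0$. The expected number of invalid values is at most $5s/64$, so the model lies in $\mathcal F(s,\ell)$ with prior probability at least $11/12$. By Lemma B.1(ii), the two marginal laws of the data are within $1/K$ in total variation.

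*Step (iii): Separation.* Write $\theta=G/\gamma$ with $G=\langle f(p)\rangle$. Both priors give $\gamma$ the same mean $\bar\gamma\in[\ell/A,\ell]$, whereas

$$E_+G-E_-G\ge\frac{|Z_*|}{K}\cdot\frac\eta4\cdot\frac{3a\epsilon}4\ge ca\epsilon.$$

Under either prior, the variances of $G$ and $\gamma$ are at most

$$\frac{M^2\sqrt\epsilon}{K}\le\frac{C(a\epsilon)^2\log^2K}{K\epsilon^{3/2}}\le C(a\epsilon)^2K^{-1/10}\log^2K.$$

Put $\theta_\pm=E_\pm G/\bar\gamma$ and $d=\theta_+-\theta_-\ge ca\epsilon/\ell$. We have $\theta-\theta_\pm=\{G-E_\pm G-\theta(\gamma-\bar\gamma)\}/\bar\gamma$ and $|\theta|\le A$. By Chebyshev's inequality, $|\theta-\theta_\pm|\le d/4$ with probability $1-o(1)$ under the corresponding prior.

For any estimator, the two events $\{|\check\theta-\theta_\pm|<d/2\}$ are disjoint. One of the marginal laws therefore gives its own event probability at most $(1+1/K)/2$. Under that prior, with probability at least $1/2-1/12-o(1)$, the model lies in $\mathcal F(s,\ell)$ and $|\check\theta-\theta|\ge d/4$. This probability exceeds $1/3$ for $K\ge K_0$, which proves (ii).

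**Known propensities.** The arguments for the first and third terms use only the benchmark propensities. For the middle term, put $\beta=\epsilon M/(12eR\ell)$ and $u_z=\beta(p_z^0-1/2)$. By Lemma B.1(i), the functional $q\mapsto q(u_z)-q(0)$ has norm at most $\sum_{j\ge1}(\epsilon/24)^j\le\epsilon/12$. Represent it by a signed measure $\nu_z$ on $[-M,M]$ with $\|\nu_z\|\le\epsilon/12$.

The measures $\delta_{u_z}+\nu_z^-$ and $\delta_0+\nu_z^+$ have the same mass and the same first $R$ moments. Normalize them to probability measures, draw $t_z$ independently from the first or from the second, and set $P_z=Q(p_z^0,t_z)$. Use $f(u)=\beta(u-1/2)$ in the first case and $f=0$ in the second.

The targets are $\beta$ and $0$. The expected number of invalid values is at most $s/12$, and the marginal laws of the data are within $1/K$. The last argument of Step (iii) gives (iii), since $\beta\ge c\epsilon/(\ell\sqrt{m\log K})$. ∎

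### B.3 Proof of Corollary 4.1

If both quantities are bounded, the value deletion estimator has the stated rate when $K\to\infty$, by Corollary 3.1. If instead $K$ stays bounded along a subsequence, then either $s=0$, and ordinary IV has the rate, or $\ell\sqrt n$ is bounded, and the constant estimator zero has it.

Conversely, suppose that the rate is attainable. Theorem 4.1(ii) shows that $\ell\sqrt n\,\rho$ is bounded. Hence $\epsilon^2\ell\sqrt n$ and $s\log(e/\epsilon)/\sqrt{K\log K}$ are bounded. The second bound gives $s\le C\sqrt{K\log K}$, so $\log(e/\epsilon)\ge c\log K$ whenever $s\ge1$. Substituting this back shows that $s\sqrt{\log K/K}$ is bounded. ∎
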